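# Voronoi Pessimistic Multilevel Sampling: Convergence without Regularity Conditions and Minimax Rates for Continuous POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Tomlin and Sunberg gave a convergence theorem for POMDPs with continuous states, actions and observations. It assumes uniformly bounded importance weights, smooth values and regular Voronoi cells. This paper proves an inequality that needs none of these assumptions, for a new solver called Voronoi Pessimistic Multilevel Sampling (VPMS). The inequality controls both the value estimate and the closed-loop policy. Importance weights enter it only through a truncated mean along one comparison policy. VPMS converges whenever near-optimal actions have positive sampling probability, and a variant does so without an observation density. For Lipschitz values, action dimension $m$, fixed horizon $D$ and weights of $L^p$ norm at most $K$, the minimax cost of estimating the optimal value is shown to be
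$$\tilde\Theta\left(\epsilon^{-mD-2}+K\,\epsilon^{-m(D-1)-\max(2,\,1+1/p)}\right),\qquad 0<p\le\infty,$$
and VPMS attains it.

## I. Introduction

In a partially observable Markov decision process (POMDP), an agent controls a state that it sees only through a noisy sensor. Online solvers choose each action by simulating a tree of possible futures. When all spaces are continuous, they must sample the actions and observations, and they usually represent beliefs by weighted particles.

Lim, Tomlin and Sunberg [1] analyzed such a solver, VOWSS. Their main theorem bounds its expected value error by $\eta_{C_a}+\alpha_{C_s}$, two terms that vanish as the action width $C_a$ and the state width $C_s$ grow. It assumes five smoothness and geometry conditions from Voronoi optimistic optimization (VOO) [2]. It also assumes the Rényi condition of [3]: the posterior-to-prior density ratio $W$ is at most $d_\infty^{\max}$ after every history. The prescribed widths give at least $C_a^D(d_\infty^{\max}/\epsilon)^{2D}$ simulator calls for accuracy $\epsilon$.

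The Rényi condition fails even for a Gaussian state observed in Gaussian noise. Nor can it simply be deleted. If a sensor is sharp enough to identify the particle that generated an observation, the simulated agent learns the hidden state. Maximizing over actions then selects these inflated values (Proposition 1).

VPMS is built so that particle degeneracy can only lower an estimate. A badly estimated action is then harmless, provided that one good policy is estimated well.

**Table I. Guarantees for continuous-observation solvers.**

| Solver | Actions | Condition on $W$ | Queries, up to logarithms |
|---|---|---|---|
| POWSS [3], Sparse Sampling-$\omega$ [4] | finite, $C_a$ of them | $W\le K$ at all histories | $C_a^D(K/\epsilon)^{2D}$ |
| VOWSS [1] | continuous, VOO conditions | $W\le K$ at all histories | $C_a^D(K/\epsilon)^{2D}$ |
| **VPMS** | arbitrary | $\mathbb E^\pi W\le K$ for one good $\pi$ | $(K+C_a)C_a^{D-1}\epsilon^{-2}$ |
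| **VPMS** | arbitrary | none | Theorem 1 |

The paper makes two contributions. Theorem 1 is an error bound for every POMDP with bounded return and an observation density. Theorem 2 shows that the resulting cost is optimal up to logarithms for every action dimension and every moment condition on the weights, including weights of infinite mean.

Sections II and III give definitions and earlier work. Section IV describes the solver, Section V its guarantees, and Section VI the lower bounds. The remaining proofs are in the Appendix.

## II. Preliminaries

### 1) POMDP formulation

The spaces $S,A,O$ are standard Borel, $s_0\sim b_0$, and the horizon is $D\ge2$. Given $(s,a)$, a Borel kernel produces a next state $s'$ and a reward $r$. The observation then has a finite Borel density $\mathcal Z(o|a,s')$ with respect to a $\sigma$-finite measure $do$. We normalize the return so that $J=\sum_{d<D}\gamma^dr_d\in[0,1]$.

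A history of depth $d\le D-1$ is $h=(a_0,o_1,\dots,a_{d-1},o_d)$, and $hao$ is its extension by one step. A policy is a Borel kernel $\pi(da|h)$. Its value is $V^\pi=\mathbb E^\pi J$, and $V^\star=\sup_\pi V^\pi$.

Let $\mathcal Q_h$ be the law of the trajectory $x=(s_0,r_0,\dots,r_{d-1},s_d)$ under the actions of $h$, with the observations ignored. Define
$$Z_h(x)=\prod_{n=1}^d\mathcal Z(o_n|a_{n-1},s_n),\qquad z(h)=\mathbb E_{\mathcal Q_h}Z_h,\qquad W=\frac{Z_h(x)}{z(h)}.$$
Then $z(\emptyset)=1$ and $\int z(hao)\,do=z(h)$. Under any policy, $0<z(h)<\infty$ almost surely, and $x$ given $h$ has density $W$ with respect to $\mathcal Q_h$. Given $(h,a)$, the next observation has density $z(hao)/z(h)$. Write $W_d$ for the weight of the true trajectory at depth $d$. It is finite almost surely.

We use unnormalized values:
$$U^\pi(h)=\int U^\pi(h,a)\,\pi(da|h),\qquad U^\pi(h,a)=\begin{cases}\mathbb E_{\mathcal Q_h}[Z_hJ],&d=D-1,\\ \int U^\pi(hao)\,do,&d<D-1.\end{cases}\tag{1}$$
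In the first case the last reward is generated by $a$. Thus $0\le U^\pi\le z(h)$ and $U^\pi(\emptyset)=V^\pi$.

### 2) Generative models

A *query* is a draw from $b_0$, a call $(s',r,o)\leftarrow G(s,a)$, or an evaluation of $\mathcal Z$. Actions are explored with a probability measure $\mu$ on $A$, which is uniform in [1]. Let $\Lambda(\pi)\in[1,\infty]$ be the least constant such that $\pi(\cdot|h)\le\Lambda(\pi)\mu$ for all $h$.

## III. Additional Related Work

Sparse sampling [5] was extended to continuous observations in [3]. Lim et al. [4] turned that analysis into a general bound for particle belief approximations, which recent work still uses as an input [6]. Both [3] and [4] require finitely many actions and the Rényi condition. Kong and Indelman [7] prove finite-time bounds for an anytime search, with finitely many actions and regularity and coverage conditions on a compact observation space.

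Multilevel Monte Carlo [8] is known to give nearly $\epsilon^{-2}$ cost for nested expectations of fixed depth [9], and it has been applied to Bellman equations [10]. These results sample the conditional laws exactly, which a POMDP simulator cannot do. The POMDP solver of [11] uses levels to approximate expensive dynamics.

The principle that pessimism yields guarantees involving a single comparison policy comes from offline reinforcement learning [12], [13]. Lower confidence bounds for importance sampling appear in [14], [15]. Our mean estimator follows Anderson's idea of integrating a confidence bound for the distribution function [16]. Our last-step thinning is rejection control [17]. The new ingredient is a multilevel recursion with nonnegative increments, which stays pessimistic through nested belief updates however degenerate the weights are.

## IV. Voronoi Pessimistic Multilevel Sampling

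The inputs are integers $C_a,C_s\ge1$ and $\epsilon\in(0,1/2]$. Let $\beta\ge4$ be the least integer such that
$$2^\beta\ge C_s4^L(4\beta C_a)^D,\qquad\text{where }L=\left\lceil\log_2\big((36\beta^3)^D/\epsilon\big)\right\rceil.\tag{2}$$
Then $\beta=O(D\log(DC_aC_s/\epsilon))$. Put $N_k=C_s4^k$. From (2) we have $\ln N_L\le\beta$, $L+1\le\beta$ and $2^{-\beta}\le4^{-L}$. A *level-$k$ batch* consists of $\beta$ blocks, each of $32\beta N_k$ independent trajectories.

### A. Pessimistic Averaging

For $X_1,\dots,X_t\ge0$, define
$$\mathrm{LB}(X_1,\dots,X_t)=\frac1t\int_0^\infty\left(\sqrt{B(y)}-2\sqrt\beta\right)_+^2dy,\qquad B(y)=\#\{i:X_i>y\}.$$
This quantity is nondecreasing in each argument and can be computed by sorting.

**Lemma 1 (Pessimistic Mean).** *Let the $X_i$ be independent copies of an integrable $X\ge0$, with $\ln t\le\beta$. Then*

(a) $\mathbb E(\mathrm{LB}-\mathbb EX)_+\le2^{-\beta}\,\mathbb EX$;

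(b) $\mathbb E(\mathbb EX-\mathrm{LB})_+^2\le36\beta^3\,\mathbb EX^2/t$.

### B. VPMS

All samples are fresh unless stated otherwise.

**Algorithm 1: EstimateV$(h,\ell)$.**

1. Draw $C_a$ *global* actions independently from $\mu$. Set $u_{-1}=0$.
2. For rounds $k=0,\dots,\ell$:
   - Take as candidates the global actions and at most $C_a$ *local* actions. The local actions may be chosen by any fixed measurable rule from the earlier rounds, for example from the best Voronoi cell as in [1], [2]. The rule does not see $\ell$.
   - Draw a level-$k$ batch from $\mathcal Q_h$. Let $c_k$ be four times the smallest block mean of $Z_h$.
   - Compute $\hat Q_k(h,a)$ for each candidate, by Algorithm 2 or 3.
   - Set $u_k=\max\{u_{k-1},\ \max_a\min(c_k,\hat Q_k(h,a))\}$.
3. Return $u_0,\dots,u_\ell$ and a candidate $\hat a$ that attained $u_\ell$ in some round.

**Algorithm 2: $\hat Q_\ell(h,a)$ at depth $d<D-1$.** For each $k=0,\dots,\ell$, generate $4^{\ell-k}$ independent copies of the following variable $X_k$ and apply LB to them. Return the sum of the $\ell+1$ results.

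1. Draw a level-$k$ batch $(x_i)$ from $\mathcal Q_h$. Extend each $x_i$ by a call to $G(\cdot,a)$, obtaining a trajectory $x_i'$ and an observation $o_i$.
2. Write $\bar Z$ for the batch mean of $Z_h(x_i)$, and $\bar Z(o)$ for that of $Z_{hao}(x_i')$. If $\bar Z=0$, set $X_k=0$.
3. Otherwise pick $i$ with probability proportional to $Z_h(x_i)$ and put $o=o_i$. Run EstimateV$(hao,k)$ and set
$$X_k=\frac{\bar Z}{\bar Z(o)}\,(u_k-u_{k-1}).$$

**Algorithm 3: $\hat Q_k(h,a)$ at depth $D-1$.** All candidates of a round share steps 1 and 2.

1. Let $\tau$ be $C_s$ times the mean of $Z_h$ over $N_k$ draws from $\mathcal Q_h$.
2. Draw $N_k$ further trajectories. Keep $x_i$ independently with probability $Z_h(x_i)/\max(Z_h(x_i),\tau)$, where $0/0=0$.
3. Complete each kept trajectory with $G(\cdot,a)$, obtaining a return $J_i$, and set $X_i=\max(Z_h(x_i),\tau)J_i$. Set $X_i=0$ for the others. Return $\mathrm{LB}(X_1,\dots,X_{N_k})$.

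The value estimate $\hat V$ is the output $u_L$ of EstimateV$(\emptyset,L)$. The policy $\hat\pi$ runs EstimateV$(h,L)$ at the current history and plays $\hat a$.

## V. Convergence Analysis

### A. The VPMS Inequality

Let $\mathrm{Err}=\max\{\mathbb E|V^\star-\hat V|,\ V^\star-V^{\hat\pi}\}$. For a policy $\pi$, define
$$\eta_{C_a}(\pi)=De^{-C_a/\Lambda(\pi)},\qquad\alpha_{C_s}(\pi)=2D\max_{d<D}\mathbb E^\pi\min\left(1,\frac{\epsilon W_d}{C_s}\right).$$

**Theorem 1 (VPMS Inequality).** *For every POMDP of Section II and all inputs $C_a,C_s,\epsilon$,*
$$\mathrm{Err}\le\inf_\pi\left\{V^\star-V^\pi+\eta_{C_a}(\pi)+\alpha_{C_s}(\pi)\right\}+3\epsilon.\tag{3}$$
*For an absolute constant $c$, the expected number of queries per decision is at most*
$$(c\beta)^{8D}\,(C_s+C_a)\,C_a^{D-1}\,\epsilon^{-2}.\tag{4}$$

The solver needs no knowledge of the comparison policy $\pi$. The proof treats overestimation and underestimation separately.

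**Lemma 2 (VPMS Intermediate Inequalities).**

(a) $\mathbb E\big(\hat V-U^{\hat\pi}(\emptyset,\hat a)\big)_+\le\epsilon$.

(b) *For every $\pi$,* $\ \mathbb E\hat V\ge V^\pi-\eta_{C_a}(\pi)-\alpha_{C_s}(\pi)-\epsilon$.

Part (a) gives $\mathbb E\hat V\le V^{\hat\pi}+\epsilon$ and $\mathbb E(\hat V-V^\star)_+\le\epsilon$. Since
$$\mathbb E|V^\star-\hat V|=V^\star-\mathbb E\hat V+2\,\mathbb E(\hat V-V^\star)_+,$$
part (b) yields (3). Appendix B proves the lemma and (4).

### B. Convergence Guarantees

For $0<z(h)<\infty$, let $Q^\star(h,a)$ and $V^\star(h)$ be the optimal conditional expectations of $J$. Statements that mention these functions assume them to be Borel. Put
$$A_t(h)=\{a:Q^\star(h,a)\ge V^\star(h)-t\}.$$
When these sets have positive $\mu$-measure, let $\pi_t$ sample from $\mu$ conditioned on $A_t(h)$. Summing the Bellman gaps gives $V^{\pi_t}\ge V^\star-Dt$.

**Corollary 1 (Rates).** *Suppose that $\mu(A_t(h))\ge v>0$ for all $h$, and that $\max_d\|W_d\|_p\le K$ under the single policy $\pi_t$, where $0<p\le\infty$. Put $\bar p=\min(p,1)$. Then the choices*
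$$C_a=\lceil v^{-1}\ln(1/\epsilon)\rceil,\qquad C_s=\lceil K\epsilon^{1-1/\bar p}\rceil$$
*give $\mathrm{Err}\le Dt+(3D+3)\epsilon$.*

*Proof.* We have $\Lambda(\pi_t)\le1/v$ and $\mathbb E\min(1,\epsilon W_d/C_s)\le(\epsilon K/C_s)^{\bar p}\le\epsilon$. Apply (3). ∎

This covers the setting of [1]. Its smoothness condition puts a ball of radius proportional to $t$ inside $A_t(h)$, and its Rényi condition gives $p=\infty$ and $K=d_\infty^{\max}$. The corollary also allows unbounded weights. For one Gaussian observation of a scalar Gaussian state, $\mathbb EW$ is one plus the signal-to-noise ratio.

The action width stated in [1] is logarithmic in the accuracy, but it rests on a shrinkage condition with a ratio $\lambda<1$. Applied as written to the first Voronoi cell, that condition forces arbitrarily small balls to have mass at least $1-\lambda$. This would make our width logarithmic too, but it cannot hold for Lebesgue measure.

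Now let $V^\mu=\sup\{V^\pi:\Lambda(\pi)<\infty\}$.

**Corollary 2 (Global Convergence).** *Let $C_a\to\infty$ and $\epsilon\to0$ at any relative speed, with any $C_s\ge1$.*

(a) $\limsup\mathrm{Err}\le V^\star-V^\mu$.

(b) *If $\mu(A_t(h))>0$ for all $h$ and $t>0$, then $V^\mu=V^\star$.*

(c) *A variant that queries only $b_0$ and $G$ satisfies (a) for every Borel observation kernel, even one with no density.*

Thus no continuity in the action is needed. The condition in (b) only prevents the good actions from being hidden in a null set.

## VI. Lower Bounds

The first result shows that Corollary 2 required a change of solver.

**Proposition 1 (Failure of VOWSS).** *Fix an exploration probability $\omega>0$ and any sequence of widths with $C_a,C_s\to\infty$. There is a two-step POMDP with $A=[0,1]$, returns in $[0,5/4]$ and 1-Lipschitz $Q^\star(h,\cdot)$ on which the following holds. With probability tending to one, VOWSS overestimates $V^\star$ by at least $1/4-o(1)$ and chooses a first action that loses at least $1/8$.*

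For the second result, let $\mathcal C(m,D,p,K)$ contain the POMDPs such that

- $A=[0,1]^m$;
- every $Q^\star(h,\cdot)$ is 1-Lipschitz in the sup norm;
- $\max_d\|W_d\|_p\le K$ under every policy.

Let $\mathrm{Comp}(\epsilon)$ be the least worst-case expected number of queries needed to guarantee $\mathbb E|\hat V-V^\star|\le\epsilon$ on this class.

**Theorem 2 (Minimax Complexity).** *Fix $m\ge1$, $D\ge2$ and $p\in(0,\infty]$. For $K\ge4$ and $\epsilon\le\epsilon_0(m,D,p)$,*
$$\mathrm{Comp}(\epsilon)=\tilde\Theta\left(\epsilon^{-mD-2}+K\,\epsilon^{-m(D-1)-\max(2,\,1+1/p)}\right).$$
*Constants depend only on $m,D,p$. VPMS attains the upper bound, which hides a power of $\log(K/\epsilon)$. The lower bound has no logarithmic loss and allows queries at arbitrary states.*

Two thresholds appear. Moments beyond $p=1$ do not improve the rate, so bounded weights are no better than weights of bounded mean. For fixed $K$, heavy tails raise the exponent of $1/\epsilon$ exactly when $p<1/(m+1)$.

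## VII. Conclusion

Convergence in continuous POMDPs does not require bounded weights, smooth values, regular Voronoi cells or an observation density. With pessimistic estimates, the weights along one good policy determine the error bound, and the resulting cost is minimax optimal up to logarithms.

The result has limits. Returns must be bounded, and optimality is for a fixed horizon. The factor $(c\beta)^{8D}$ makes VPMS, like VOWSS, a theoretical solver. The analysis permits Voronoi proposals but does not quantify their benefit, and it says nothing about the practical solver VOMCPOW of [1].

## References

[1] M. H. Lim, C. J. Tomlin, Z. N. Sunberg. Voronoi progressive widening: Efficient online solvers for continuous state, action, and observation POMDPs. CDC, 2021. arXiv:2012.10140.

[2] B. Kim, K. Lee, S. Lim, L. P. Kaelbling, T. Lozano-Pérez. Monte Carlo tree search in continuous spaces using Voronoi optimistic optimization with regret bounds. AAAI, 2020.

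[3] M. H. Lim, C. J. Tomlin, Z. N. Sunberg. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. IJCAI, 2020.

[4] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, Z. N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. JAIR, 2023.

[5] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[6] E. Caduri Kalif, V. Indelman. Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173.

[7] D. Kong, V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.

[8] M. B. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

[9] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.

[10] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

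[11] M. Hoerger, H. Kurniawati, A. Elfes. Multilevel Monte-Carlo for solving POMDPs online. arXiv:1907.09673.

[12] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.

[13] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.

[14] P. S. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence off-policy evaluation. AAAI, 2015.

[15] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.

[16] T. W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. Bull. Int. Statist. Inst., 1969.

[17] J. S. Liu, R. Chen, W. H. Wong. Rejection control and sequential importance sampling. JASA, 1998.

[18] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. Ann. Inst. Statist. Math., 1958.

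[19] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.

[20] A. Mazumdar, B. Saha. Query complexity of clustering with side information. NIPS, 2017.

## Appendix: Mathematical Proofs

### A. Proof of Lemma 1

Fix $y$. The count $B=B(y)$ is binomial with mean $\lambda=t\,\mathbb P(X>y)$, and $\int\lambda\,dy=t\,\mathbb EX$. Write $\psi=(\sqrt B-2\sqrt\beta)_+^2$.

(a) Chernoff's bound and $\mathrm{kl}(q,q')\ge(\sqrt q-\sqrt{q'})^2$ give $\mathbb P(\sqrt B\ge\sqrt\lambda+\sqrt\beta)\le e^{-\beta}$; see also [18]. Let $B'$ be binomial with one trial fewer. Since $\psi\le B$, size biasing gives
$$\mathbb E(\psi-\lambda)_+\le\mathbb E\big[B\,\mathbf 1\{\sqrt B>\sqrt\lambda+2\sqrt\beta\}\big]=\lambda\,\mathbb P\big(\sqrt{B'+1}>\sqrt\lambda+2\sqrt\beta\big)\le\lambda e^{-\beta}.$$
Integrating over $y$ proves (a).

(b) We have $(\lambda-\psi)_+\le\lambda$, and also
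$$(\lambda-\psi)_+\le2\sqrt\lambda\,(\sqrt\lambda-\sqrt\psi)_+\le2|\lambda-B|+4\sqrt{\beta\lambda}.$$
Hence $\|(\lambda-\psi)_+\|_2\le6\sqrt\beta\min(\lambda,\sqrt\lambda)$. With $\sigma^2=\mathbb EX^2$, Markov's inequality gives $\lambda\le t\min(1,\sigma^2/y^2)$. Splitting the integral at $\sigma$ and $\sigma\sqrt t$,
$$\int_0^\infty\min(\lambda,\sqrt\lambda)\,dy\le\sigma\sqrt t\,(2+\tfrac12\ln t)\le\beta\sigma\sqrt t.$$
Minkowski's integral inequality finishes the proof. ∎

### B. Proof of the VPMS Inequality

Two facts are used throughout. First, the law of rounds $0,\dots,k$ of EstimateV does not depend on the requested level $\ell\ge k$. Expectations of increments therefore telescope.

Second, given the extended trajectories in Algorithm 2, the observation has density $\bar Z(o)/\bar Z$. So for any $F\ge0$ depending on these trajectories, on $o$ and on the child call,
$$\mathbb E\left[\frac{\bar Z}{\bar Z(o)}F\right]=\int\mathbb E\big[F\,\mathbf 1\{\bar Z(o)>0\}\big]\,do.\tag{5}$$
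The left integrand is read as zero when $\bar Z=0$. On the right, $o$ is fixed, and the batch is independent of the call at $hao$.

If $z(h)=0$, all estimates at $h$ vanish almost surely. If $z(h)<\infty$, then $z(hao)<\infty$ for almost every $o$.

#### Step 1: Overestimation bound

Put $\delta_d=(4\beta C_a)^{D-d}2^{-\beta}$. By (2), $\delta_d\le4^{-L}\le\epsilon$. We show by backward induction that at every history of depth $d$ with $z(h)<\infty$,
$$\mathbb E\big(u_L-U^{\hat\pi}(h,\hat a)\big)_+\le\delta_d\,z(h).\tag{6}$$
It is enough to show, for each fixed $a$ and $\ell\le L$, that
$$\mathbb E\big(\hat Q_\ell(h,a)-U^{\hat\pi}(h,a)\big)_+\le2\delta_{d+1}\,z(h).\tag{7}$$
Indeed, $u_L\le\hat Q_\ell(h,\hat a)$ for some round $\ell$. There are at most $2\beta C_a$ evaluations, and each candidate is chosen before the samples that evaluate it are drawn. Summing (7) over the evaluations gives (6).

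At depth $D-1$, condition on $\tau$. The $X_i$ are i.i.d. with mean $U^{\hat\pi}(h,a)\le z(h)$, so Lemma 1(a) gives (7).

At smaller depths, (5), monotonicity of $u_k$ and the induction hypothesis give
$$\sum_{k\le\ell}\mathbb EX_k\le\int\mathbb Eu_L(hao)\,do\le U^{\hat\pi}(h,a)+\delta_{d+1}z(h)\le2z(h).$$
By Lemma 1(a), the expected excess of $\hat Q_\ell$ over $\sum_k\mathbb EX_k$ is at most $2\cdot2^{-\beta}z(h)\le\delta_{d+1}z(h)$. This proves (7). At the root, (6) is Lemma 2(a). ∎

#### Step 2: Underestimation bound

Fix $\pi$ with $\Lambda=\Lambda(\pi)<\infty$, since otherwise Lemma 2(b) is trivial. Let $\xi(a|h)\le\Lambda$ be its density with respect to $\mu$. Set
$$H=C_s/\epsilon,\qquad\alpha=\max_d\mathbb E^\pi\min(1,W_d/H),\qquad\rho=\max(1,\alpha/\epsilon).$$
Then
$$\mathbb P^\pi(W_d>H)\le\alpha,\qquad\mathbb E^\pi\min(W_d,H)\le\rho C_s.\tag{8}$$

**Step 2-i: A truncated target.** Call $h$ *good* if $0<z(h)<\infty$ and $\mathbb P(W\le H\mid h)\ge1/2$. Let $\zeta=1-(1-1/\Lambda)^{C_a}$. Define $\tilde U$ by the recursion (1), with two changes. At the last depth, replace $J$ by $J\mathbf 1\{W\le H\}$. At every depth, set
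$$\tilde U(h)=\zeta\,\mathbf 1\{h\text{ good}\}\int\tilde U(h,a)\,\pi(da|h).$$
Unrolling the recursion,
$$\tilde U(\emptyset)=\zeta^D\,\mathbb E^\pi\big[J\,\mathbf 1\{W_{D-1}\le H,\text{ all histories good}\}\big].$$
The root is good. By (8) and Markov's inequality, each later history fails to be good with probability at most $2\alpha$. Hence
$$\tilde U(\emptyset)\ge V^\pi-De^{-C_a/\Lambda}-(2D-1)\alpha.\tag{9}$$

For the analysis only, mark each global action $a$ of a call at $h$ independently with probability $\xi(a|h)/\Lambda$. A mark occurs with probability $\zeta$. Given that one occurs, the first marked action $a^\circ$ has law $\pi(\cdot|h)$. Define
$$T=\tilde U(h,a^\circ)\quad\text{if $h$ is good and a mark occurs},\qquad T=0\quad\text{otherwise}.$$
Then $\mathbb ET=\tilde U(h)$ and $0\le T\le z(h)$.

With $(h,a)$ distributed as at depth $d$ under $\pi$, define
$$e_d(k)=\mathbb E\frac{(T-u_k)_+^2}{z(h)^2},\qquad f_d(k)=\mathbb E\frac{(\tilde U(h,a)-\hat Q_k(h,a))_+^2}{z(h)^2},$$
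$$b_d(k)=\mathbb P\big(h\text{ good},\ c_k<z(h)\big).$$
If a mark occurs, then $u_k\ge\min(c_k,\hat Q_k(h,a^\circ))$. Given the actions, the marks are independent of the evaluations. Therefore
$$e_d(k)\le f_d(k)+b_d(k).\tag{10}$$

**Step 2-ii: The cap.** Suppose that $\mathbb P(W\le N_k\mid h)\ge1/2$. Under $\mathcal Q_h$, the variables $W\mathbf 1\{W\le N_k\}/N_k$ lie in $[0,1]$, and their sum over a block has mean at least $16\beta$. By Chernoff's bound, the sum is below $8\beta$ with probability at most $e^{-2\beta}$. If no block sum is below $8\beta$, then $c_k\ge z(h)$. So $\mathbb P(c_k<z(h))\le\beta e^{-2\beta}\le2^{-\beta}$.

If $N_k\ge H$, every good history satisfies the supposition. If $N_k<H$, then by (8) it fails with probability at most $2\,\mathbb P^\pi(W_d>N_k)\le2\rho4^{-k}$. In both cases,
$$b_d(k)\le3\rho4^{-k}\qquad(0\le k\le L).\tag{11}$$

We now prove by backward induction that
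$$e_d(k)\le\Gamma_d^2\,\rho\,4^{-k},\qquad\Gamma_d=(36\beta^3)^{D-d},\qquad-1\le k\le L.\tag{12}$$
The case $k=-1$ follows from $T\le z(h)$.

**Step 2-iii: The last depth.** In Algorithm 3, replacing $X_i$ by $X_i\mathbf 1\{W(x_i)\le H\}$ can only decrease LB. Given $h,a,\tau$, the new variables are i.i.d. with mean $\tilde U(h,a)$. Their second moment is at most
$$\mathbb E_{\mathcal Q_h}\big[Z_h\max(Z_h,\tau)\mathbf 1\{W\le H\}\big]\le z(h)^2\,\mathbb E[\min(W,H)\mid h]+\tau z(h).$$
Also $\mathbb E[\tau\mid h]=C_sz(h)$. Lemma 1(b) and (8) give $f_{D-1}(k)\le72\beta^3\rho4^{-k}$. With (10) and (11), this proves (12) at depth $D-1$.

**Step 2-iv: Moments of an increment.** Let $d<D-1$ and fix $(h,a)$. The variable $X_k$ may have infinite variance, so we construct a smaller variable with controlled moments. In this step and the next, $T$, $u_k$ and $c_k$ belong to the child call at $h'=hao$. Put
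$$Y_k=\min(T,u_k)-\min(T,u_{k-1}).$$
Then
$$0\le Y_k\le u_k-u_{k-1}\le c_k,\qquad Y_k\le(T-u_{k-1})_+\le z(h').\tag{13}$$
Define
$$\mathcal G=\left\{\bar Z(o)\ge\frac{c_k}{4\beta}\right\},\qquad X_k'=\frac{\bar Z}{\bar Z(o)}\,Y_k\,\mathbf 1_{\mathcal G}\le X_k.$$

Fix $o$. The $\beta$ block means of $Z_{h'}$ in the parent's batch and the $\beta$ block means that define $c_k$ are $2\beta$ i.i.d. variables. Outside $\mathcal G$, each of the former is strictly smaller than each of the latter. By exchangeability,
$$\mathbb P(\mathcal G^c)\le\binom{2\beta}{\beta}^{-1}\le2^{-\beta}.$$
This bound uses no assumption on the weights.

On $\mathcal G$, $Y_k>0$ implies $\bar Z(o)>0$, by (13). So (5) gives
$$\mathbb EX_k'\ge\int\mathbb EY_k\,do-2^{-\beta}z(h).\tag{14}$$

For the second moment, apply (5) with $F=(\bar Z/\bar Z(o))Y_k^2\mathbf 1_{\mathcal G}$. For fixed $o$, $\bar Z$ has mean $z(h)$ and is independent of the child call. Thus
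$$\mathbb E(X_k')^2\le4\beta z(h)\int\mathbb E[Y_k^2/c_k]\,do.$$
By (13), and because $T=0$ unless $h'$ is good,
$$\frac{Y_k^2}{c_k}\le\frac{(T-u_{k-1})_+^2}{z(h')}+z(h')\,\mathbf 1\{h'\text{ good},\ c_k<z(h')\}.$$
Now average over $(h,a)$ under $\pi$, recalling that the true next observation has density $z(h')/z(h)$. By (11) and the induction hypothesis,
$$\mathbb E\frac{(X_k')^2}{z(h)^2}\le4\beta\big(e_{d+1}(k-1)+b_{d+1}(k)\big)\le28\beta\,\Gamma_{d+1}^2\,\rho\,4^{-k}.\tag{15}$$

**Step 2-v: Recursive bound.** We have $T=\sum_{k\le\ell}Y_k+(T-u_\ell)_+$ and $\tilde U(h,a)=\int\mathbb ET\,do$. Let $\mathrm{LB}_k'$ be LB applied to the $4^{\ell-k}$ copies of $X_k'$. For fixed $(h,a)$, monotonicity of LB and (14) give
$$\big(\tilde U(h,a)-\hat Q_\ell(h,a)\big)_+\le\int\mathbb E(T-u_\ell)_+\,do+\beta2^{-\beta}z(h)+\sum_{k\le\ell}\big(\mathbb EX_k'-\mathrm{LB}_k'\big)_+.$$
Divide by $z(h)$ and take $L^2$ norms over $(h,a)$ and the samples. Use Jensen's inequality on the first term, and Lemma 1(b) with (15) on the sum:
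$$\sqrt{f_d(\ell)}\le\sqrt{e_{d+1}(\ell)}+\beta2^{-\beta}+(\ell+1)\,6\sqrt{28}\,\beta^2\,\Gamma_{d+1}\sqrt\rho\,2^{-\ell}\le34\beta^3\,\Gamma_{d+1}\sqrt\rho\,2^{-\ell}.$$
With (10) and (11), this proves (12).

At the root, (12) and (2) give $\mathbb E(T-\hat V)_+\le\epsilon\sqrt\rho\le\epsilon+\alpha$. Combining this with (9) proves Lemma 2(b). ∎

#### Step 3: Query bound

A trajectory and its likelihood cost at most $2D$ queries. A level-$k$ batch therefore costs at most $64D\beta^2C_s4^k$.

In Algorithm 3, write $\tau=\Sigma/4^k$, where $\Sigma$ is the sum of the $N_k$ likelihoods in step 1. A fresh trajectory with likelihood $Z>0$ is kept with probability
$$\min\left(1,\frac{4^kZ}{\Sigma}\right)\le(4^k+1)\frac{Z}{\Sigma+Z}.$$
By exchangeability, the last fraction (read as zero when $Z=0$) has mean at most $1/(N_k+1)$. So at most $2\cdot4^k$ trajectories are kept on average, at every history.

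It follows that EstimateV$(h,\ell)$ at depth $d$ has expected cost at most $\kappa_d4^\ell$, uniformly in $h$. Here, for an absolute constant $c'$,
$$\kappa_{D-1}=c'D\beta^2(C_s+C_a),\qquad\kappa_d=c'\beta C_a\,(D\beta^2C_s+\kappa_{d+1}).$$
The recursion holds because Algorithm 2 has at most $\beta$ levels, and level $k$ uses $4^{\ell-k}$ samples whose cost is proportional to $4^k$. Multiplying $\kappa_0$ by $4^L\le4(36\beta^3)^{2D}\epsilon^{-2}$ gives (4). This completes the proof of Theorem 1. ∎

### C. Proof of Corollary 2

(a) Fix $\pi$ with $\Lambda(\pi)<\infty$. Then $\eta_{C_a}(\pi)\to0$. Since $W_d<\infty$ almost surely, dominated convergence gives $\alpha_{C_s}(\pi)\to0$. Apply (3) and optimize over $\pi$.

(b) Modify $\pi_t$ so that it samples from $\mu$ wherever $\mu(A_t(h))<1/\Lambda$. The modified policy has density at most $\Lambda$. The probability that $\pi_t$ meets such a history tends to zero as $\Lambda\to\infty$. Hence $V^\mu\ge V^\star-Dt$ for every $t>0$.

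(c) Choose refining finite partitions of $O$ that generate its Borel sets. Let $q_i(o)$ be the index of the cell containing $o$ in partition $i\ge1$. Build an auxiliary POMDP whose state also stores the latest observation $o$. Its actions are pairs $(a,i)$, explored with $\mu(da)2^{-i}$, and its observation is $q_i(o)$.

The auxiliary observation density with respect to counting measure is a known indicator, so VPMS runs there using only $b_0$ and $G$. Every auxiliary policy can be executed in the original problem with private randomness, so its value is at most $V^\star$. By (a), it remains to show that the auxiliary problem has $V^\mu$ at least as large as the original.

Let $\pi$ have density $\xi\le\Lambda$, and let $\mathbb E^\mu$ refer to i.i.d. actions from $\mu$. Define
$$\xi_d^i=\mathbb E^\mu\big[\xi(a_d|h_d)\mid a_0,\dots,a_d,\ q_i(o_1),\dots,q_i(o_d)\big].$$
Since $a_d$ is independent of $h_d$, this has a version that is a probability density in $a_d$, bounded by $\Lambda$. Using these densities and always choosing partition $i$ defines an auxiliary policy with density at most $2^i\Lambda$. Its value is $\mathbb E^\mu[J\prod_d\xi_d^i]$. By martingale convergence and boundedness, this tends to $\mathbb E^\mu[J\prod_d\xi(a_d|h_d)]=V^\pi$. ∎

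### D. Proof of Proposition 1

Recall that VOWSS draws $C_s$ particles and generates one observation from each. For each observation, it reweights all the particles to form a child belief. Each action it tries is uniform with probability at least $\omega$.

Let the hidden state $(\sigma,y)$ be uniform on $\{\pm1\}\times[0,1]$ and stay fixed. After the first action $a$, the agent observes the first $k(a)$ binary digits of $y$. The return is
$$a_0/4+\big(1+\sigma(2a_1-1)\big)/2.$$
The observation is independent of $\sigma$. Hence $Q^\star(\emptyset,a)=1/2+a/4$ and $V^\star=3/4$.

Let the widths be $C_a^{(n)},C_s^{(n)}$. For $0<a\le1/2$, set
$$k(a)=\max\left\{\lceil3\log_2C_s^{(n)}\rceil:C_a^{(n)}\le a^{-2}\right\}.$$
The maximum is over a finite set, with $\max\emptyset=0$. Set $k(a)=0$ elsewhere.

With probability tending to one, VOWSS tries a root action in $(0,C_a^{-1/2}]$. With probability at least $1-1/C_s$, all particles differ within their first $\lceil3\log_2C_s\rceil$ digits. Every child belief of that action is then a point mass, and uniform exploration finds a second reward near one. So the estimate of this action is at least $1-o(1)$ in probability.

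Every action $a>1/2$ has estimate at most $3/4+|\bar\sigma|/2$. Here $\bar\sigma$ is the particle mean of $\sigma$, which tends to zero in probability. Therefore VOWSS chooses $a\le1/2$ with probability tending to one. ∎

### E. Proof of Theorem 2

For the upper bound, take $\mu$ to be Lebesgue measure. Apply Corollary 1 with $t=\epsilon$ and $v=\epsilon^m$, insert the widths in (4), and rescale $\epsilon$ by $4D+3$.

The lower bound uses two families. The first is the standard hidden bump of continuum-armed bandits [19]. The second hides a correlation in the sensor, in the spirit of lower bounds for same-cluster queries [20]. In both, the state records the time and the past actions, and the whole return is paid at the last step.

#### Step 1: Reduction to testing

Let $g=24\epsilon$. Partition a cube of action sequences into $M$ equal cubic cells of side $w\in[8g,16g]$. On each cell, put
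$$\phi(\mathbf a)=1-2\|\mathbf a-\text{center}\|_\infty/w.$$
A function that equals $v_c\phi$ on each cell $c$, with $0\le v_c\le4g$, is 1-Lipschitz. So are its partial maxima.

Each family has a null distribution $P_0$ on instances and an alternative $P_c$ for each cell. With probability arbitrarily close to one, the instance will lie in $\mathcal C$ and will satisfy
$$V^\star\le\tfrac12+\epsilon\ \text{ under }P_0,\qquad V^\star\ge\tfrac12+23\epsilon\ \text{ under }P_c.$$

Take an $\epsilon$-accurate algorithm with worst-case expected cost $T/10$, and stop it after $T$ queries. Consider the event that it finishes with $\hat V\le1/2+12\epsilon$. By Markov's inequality, this event has probability at least $0.8$ under $P_0$ and at most $0.1$ under $P_c$. Pinsker's inequality for the laws of the transcripts gives
$$\sum_c\mathrm{KL}(P_0\|P_c)\ge0.9M.\tag{16}$$

#### Step 2: The action term

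Partition $[0,1]^{mD}$ and let the observations be constant, so that $W=1$. The return is Bernoulli with mean $1/2$. Under $P_c$, the mean is raised by $g\phi$ on cell $c$. Each query contributes at most $4g^2$, to at most one term of (16). Thus $T=\Omega(M/g^2)=\Omega(\epsilon^{-mD-2})$.

#### Step 3: A hidden correlation

Now partition the cube of sequences $\mathbf a=(a_0,\dots,a_{D-2})$. Take even integers $n,N$, and parameters $q\in(0,1]$ and $\Delta\le1/4$ with $q\Delta=2g$. We let $N\to\infty$ with everything else fixed.

The state at depth $D-1$ contains a fresh uniform $y\in[N]$, and earlier observations are constant. Each cell has a table $f_c:[N]^2\to[n]$. For $\mathbf a\in c$, the observation at depth $D-1$ is $(j,i)\in[N]\times[n]$, with probability
$$\frac1N\left(\frac{1-q}{n}+q\,\mathbf 1\{f_c(j,y)=i\}\right).$$
The return is $\frac12+\frac12\phi(\mathbf a)(-1)^y(2a_{D-1}^{(1)}-1)$, where $a_{D-1}^{(1)}$ is the first coordinate of the last action. It is 1-Lipschitz in that action. The optimal value after $\mathbf a$ is $\frac12+v_c\phi(\mathbf a)$, where
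$$v_c=\frac q{2N}\sum_{j,i}\left|\frac1N\sum_y(-1)^y\,\mathbf 1\{f_c(j,y)=i\}\right|.$$

Under $P_0$, all table entries are independent and uniform. Under $P_c$, only table $c$ changes. It has hidden independent uniform signs $\sigma_j$, and given these its entries are independent with
$$\mathbb P\big(f_c(j,y)=i\big)=\frac{1+\Delta\sigma_j(-1)^{y+i}}n.$$

By Hoeffding's inequality and a union bound, the following hold with probability tending to one:

- unchanged tables have $v_c=o(1)$;
- the changed table has $v_c=q\Delta/2+o(1)=g+o(1)$;
- every value $i$ fills at least a fraction $1/(2n)$ of every row $f_c(j,\cdot)$.

The first two properties give the required values and Lipschitz bounds. The third gives $z(h)\ge1/(2nN)$ at depth $D-1$. Hence $W_{D-1}\le2(1-q+qn)$ always, and $W_{D-1}\le2$ unless $f_c(j,y)=i$. That event has probability at most $q+1/n$ under every policy. Earlier weights equal one.

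We use two choices of parameters.

(i) For any $p$, take $q=1$, $\Delta=2g$ and $n=2\lfloor K/4\rfloor$. Then $W\le2n\le K$, and $n/\Delta^2=\Omega(K\epsilon^{-2})$.

(ii) For $p<1$, take $\Delta=1/4$ and $q=8g$. Let $n$ be the largest even integer at most $c_pKq^{-1-1/p}$, where $2(4c_p)^p=1-2^{-p}$. For small $\epsilon$ we have $qn\ge1$, so
$$\mathbb EW^p\le2^p+2q(4qn)^p\le2^p+(1-2^{-p})K^p\le K^p.$$
Here $n/\Delta^2=\Omega(K\epsilon^{-1-1/p})$.

#### Step 4: Information per query

Strengthen $G$ so that whenever it generates $y$ and $(j,i)$, it also reveals $f_c(j,y)$. An evaluation of $\mathcal Z$ amounts to a test of the form "$f_c(j,y)=i$?". No other query depends on the tables.

Given the signs and the transcript, the entries remain independent. Each follows its prior restricted to the values not yet excluded. So any set of remaining values of an entry has conditional probability under $P_c$ within a factor $(1+\Delta)/(1-\Delta)\le5/3$ of that under $P_0$. This stays true after averaging over the signs. We apply the chain rule for KL, in which a query to table $c$ contributes only to the term $c$ of (16).

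*Calls to $G$.* If row $j$ has not appeared before, $\sigma_j$ is still uniform, and the revealed entry is uniform under both laws. The row has appeared with probability at most $T/N$, and in that case the divergence is at most $\ln(5/3)<1$. These calls contribute at most $T^2/N$ in total.

*Tests.* A test is informative only if $i$ is one of $\nu\ge2$ remaining values. Its success probabilities are then $\theta=1/\nu$ under $P_0$ and $\theta'$ under $P_c$, with $|\theta'-\theta|\le3\Delta\theta$. Hence
$$\mathrm{kl}(\theta,\theta')\le\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le\frac{9\Delta^2\theta^2}{(3/5)^2\,\theta/2}=50\Delta^2\theta.$$
Under $P_0$, the expected sum of $\theta$ is the expected number of successful informative tests. Tests with $\nu\ge n/2$ account for at most $2T/n$ of these. Any other success determines an entry that has already been tested more than $n/2$ times, so there are at most $2T/n$ of those as well.

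Therefore (16) gives
$$0.9M\le200\Delta^2T/n+T^2/N.$$
The budget $T$ does not depend on $N$, so letting $N\to\infty$ gives $T=\Omega(Mn/\Delta^2)$. Since $M=\Omega(\epsilon^{-m(D-1)})$, choices (i) and (ii) yield the second term of Theorem 2. ∎
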